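# Gaussian universality and exact sample complexity for covariance estimation via the unadjusted Langevin algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that, in high dimension $d$, every eigenvalue of the sample covariance matrix of the unadjusted Langevin algorithm (ULA) is close to the corresponding eigenvalue for the Gaussian process with the same means and autocovariances. The discrepancy is polynomially smaller than the known error rate of the estimator. The run must have polynomial length and, after a logarithmic burn-in, last at least order $d$ relaxation times. The theorem covers smooth strongly log-concave targets at every step size below the inverse smoothness. It also covers smooth non-log-concave targets with a log-Sobolev inequality, provided the condition number is bounded and the normalised step size is at most $d^{-1-\tau}$ for a fixed $\tau>0$. For the latter class and runs of order $d$ relaxation times, we find the exact asymptotic worst-case error in operator norm and show that the Gaussian target attains it. The proofs rest on a universality theorem for rapidly mixing Markov chains with light-tailed marginals and concentrated lagged bilinear forms.

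## 1. Introduction

The covariance matrix of a Gibbs distribution $\pi(\mathrm dx)\propto e^{-f(x)}\mathrm dx$ on $\mathbb R^d$ is used to quantify uncertainty, find principal components and precondition samplers. It is commonly estimated from one Markov chain Monte Carlo (MCMC) trajectory. We study ULA with step size $\eta>0$:
$$
X_i=X_{i-1}-\eta\nabla f(X_{i-1})+\sqrt{2\eta}\,Z_i,\qquad i=1,\dots,m+n.
$$
The $Z_i$ are independent standard Gaussian vectors, and the first $m$ steps are discarded. ULA discretises the Langevin diffusion $\mathrm dY_t=-\nabla f(Y_t)\,\mathrm dt+\sqrt2\,\mathrm dB_t$, which is reversible with respect to $\pi$.

### 1.1. Problem setting

The estimator is
$$
\hat\Sigma_n=\frac1n\sum_{i=m+1}^{m+n}(X_i-\bar X_n)(X_i-\bar X_n)^\top,\qquad \bar X_n=\frac1n\sum_{i=m+1}^{m+n}X_i .
$$
If $\pi$ has log-Sobolev constant $1/\alpha$, then $T=\alpha\eta n$ is the length of the run in relaxation times. For smooth $\alpha$-strongly convex $f$ and $T$ at least of order $d$, Nakakita (2026) proved that, with high probability,
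$$
\|\hat\Sigma_n-\mathbb E\hat\Sigma_n\|=O\big(\alpha^{-1}\sqrt{d/T}\big).\tag{1}
$$
That paper then compared upper bounds on the costs of one long chain and of many independent chains.

A bound of this kind does not give the actual error. Nor does it locate the eigenvalues of $\hat\Sigma_n$, which can be distorted by a constant factor when $T\asymp d$. Its proof uses a log-Sobolev inequality for the whole trajectory, obtained from the contraction of the gradient step, and this contraction is lost without convexity.

**Q.** *What determines the spectrum of $\hat\Sigma_n$ in high dimension? Does the answer require convexity, and how many independent samples is a trajectory worth?*

### 1.2. Main contributions

Our results concern large $d$ and runs of polynomial length with $T$ at least of order $d$, after a logarithmic burn-in.

- **Universality of every eigenvalue.** Up to $d^{-c}$ times the rate in (1), each eigenvalue of $\hat\Sigma_n$ is determined by the first two moments of the trajectory. This remains true after adding a deterministic matrix (Theorem 1). The result holds in the strongly convex setting of (1). It also holds without convexity, under a log-Sobolev inequality, a bounded condition number and $\alpha\eta\le d^{-1-\tau}$.

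- **A criterion for general Markov chains.** Rapid mixing, light-tailed marginals and a polynomial gain in the concentration of $X_s^\top BX_t$ imply the same conclusion (Theorem 2). Stationarity, reversibility and a functional inequality for the trajectory are not needed.

- **Exact error and worst-case sample complexity.** For $T\le d^{3/2}$, the left side of (1) is given, to polynomially small error on the scale of (1), by a convex program in the autocovariances (Theorem 3). When $d/T\to y\in(0,\infty)$, the worst-case value of $\alpha\|\hat\Sigma_n-\mathrm{Cov}(\pi)\|$ over the log-Sobolev class tends to
$$
e(y)=\min_{0<z<1/(2y)}\Big\{\frac1z+\frac1{\sqrt{1-2yz}}\Big\}-1 ,\tag{2}
$$
and the Gaussian target attains it (Theorem 4). In this worst-case sense, one relaxation time is worth between one half and one independent sample.

### 1.3. Literature review

**Covariance estimation by MCMC.** The closest works are Nakakita (2026) and Kook and Zhang (2024). The latter treat reversible chains with a spectral gap and targets with a Poincaré inequality. Both give upper bounds, up to constant or logarithmic factors. The law of a single ULA iterate is studied by Durmus and Moulines (2019) and Pedrotti and Whalley (2026) under strong convexity, and by Vempala and Wibisono (2019) and Chewi et al. (2022) under isoperimetry.

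**Spectra of sample covariance matrices.** Bai and Silverstein (1998, 1999) proved absence of outliers and exact separation for linear images of independent entries. Paul and Silverstein (2009) excluded outliers in separable models. For independent observations with dependent coordinates, Bai and Zhou (2008) obtained the bulk law from concentration of quadratic forms, and Chafaï and Tikhomirov (2018) located the extreme eigenvalues in the isotropic case. Two recent preprints (arXiv:2612.21535 and arXiv:2612.24223) reach edge fluctuations, to our knowledge for independent observations.

For time series, bulk laws are known for linear processes (Liu et al., 2015) and for independent copies of a nonlinear scalar process (Banna and Merlevède, 2015). A Langevin trajectory is nonlinear and has neither independent coordinates nor independent observations.

**Sharp matrix concentration.** Brailovskaya and van Handel (2024) proved universality for sums of independent matrices. Van Werde and Sanders (2023) extended this approach to $\psi$-mixing Markov chains. These theorems need summands that are small compared with the fluctuation of the sum. When $T\asymp d$, a single relaxation time can contribute a matrix whose norm is comparable to the entire estimation error. For Gaussian data, exact errors follow from Han (2022), Bandeira et al. (2024), and Parmaksiz and van Handel (2025). We use the last two to evaluate our Gaussian model.

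### 1.4. Notation

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ for the operator, Frobenius and trace norms. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$.

Asymptotic statements refer to $d\to\infty$. A quantity is *negligible* if it is $O(d^{-p})$ for every $p$. We write $\xi\prec\zeta$ if $\mathbb P(|\xi|>d^a\zeta)$ is negligible for every $a>0$. Such statements are uniform in time indices and deterministic test vectors and matrices. The symbol $\preceq$ denotes the semidefinite order, and $<$ between matrices denotes its strict version.

### 1.5. Paper organization

Section 2 states the universality theorems. Section 3 derives exact errors and sample complexities. All proofs are in Appendix A.

## 2. Universality for the sample covariance matrix of the unadjusted Langevin algorithm

### 2.1. Setup

We say that $\pi$ satisfies LSI($C$) if $\mathrm{Ent}_\pi(g^2)\le2C\int|\nabla g|^2\,\mathrm d\pi$ for all smooth $g$. Let $f\in\mathcal C^2(\mathbb R^d)$, and fix constants $\kappa\ge1$, $\tau\in(0,1]$ and $K\ge1$. We impose one of the first two assumptions, together with the third.

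**Assumption 1** (strong convexity). $\alpha I\preceq\nabla^2f\preceq\beta I$ and $\eta<1/\beta$.

**Assumption 2** (isoperimetry). $\pi$ satisfies LSI($1/\alpha$), $\|\nabla^2f\|\le\kappa\alpha$, and $\alpha\eta\le d^{-1-\tau}$.

**Assumption 3** (the run). $X_0=x_0$ is deterministic, and
$$
|x_0-\mathbb E_\pi X|\le\frac d{\sqrt\alpha},\qquad m\ge\frac{2\log d}{\alpha\eta},\qquad T\ge\frac dK,\qquad m+n\le d^K .
$$

Assumption 2 allows potentials with exponentially many local minima. For large $d$, every global minimiser of $f$ is an admissible $x_0$ (see Appendix A.3).

**Definition 1.** The *Gaussian twin* of a finite sequence of random vectors $(X_i)$ is the jointly Gaussian sequence $(G_i)$ with $\mathbb EG_i=\mathbb EX_i$ and $\mathrm{Cov}(G_i,G_j)=\mathrm{Cov}(X_i,X_j)$. Its sample covariance matrix is denoted by $\hat\Sigma_n^G$.

### 2.2. Universality theorem

**Theorem 1.** *There is a universal constant $c_0>0$ with the following property. Suppose that Assumption 3 holds, together with Assumption 1 or 2. Put $\chi=1/2$ in the first case and $\chi=1/(2\kappa+2)$ in the second. Let $A$ be deterministic and symmetric, with $\alpha\|A\|\le d^K$. If $d\ge d_0$, then with probability at least $1-d^{-K}$,*
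$$
\max_{1\le k\le d}\big|\lambda_k(A+\hat\Sigma_n)-\mathbb E\lambda_k(A+\hat\Sigma_n^G)\big|\le d^{-c_0\chi}\,\frac1\alpha\sqrt{\frac dT}.
$$
*The threshold $d_0$ depends only on $K$ under Assumption 1, and only on $K,\kappa,\tau$ under Assumption 2.*

The choice $A=0$ locates the bulk, the edges and the isolated eigenvalues of $\hat\Sigma_n$. It also gives the exact number of eigenvalues on each side of any gap of the Gaussian model that is wide compared with the error. The choice $A=-\mathrm{Cov}(\pi)$ describes the estimation error. We have not optimised $c_0$.

### 2.3. Technical remarks on Theorem 1

Theorem 1 follows from a general result with the same constant $c_0$.

**Theorem 2.** *Fix $K\ge1$ and $\chi\in(0,1/2]$. For each $d$, let $X_1,\dots,X_n$ be a possibly inhomogeneous Markov chain in $\mathbb R^d$, and let $\ell\ge1$ be an integer with $d\ell\prec n\le d^K$. Assume the following.*

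*(a) The joint law of $(X_s)_{s\le t}$ and $(X_s)_{s\ge t+\ell}$ is at negligible total variation distance from the product of its marginals.*

*(b) $u^\top X_t\prec1$ for unit vectors $u$, and $\mathbb E|X_t|^p=O(d^{Kp})$ for every fixed $p$.*

*(c) $X_s^\top BX_t-\mathbb E[X_s^\top BX_t]\prec d^{1-\chi}$ whenever $\|B\|\le1$ and $|s-t|\le\ell$.*

*Let $\hat\Sigma_n$ be the sample covariance matrix of $X_1,\dots,X_n$. For deterministic symmetric $A$ with $\|A\|\le d^K$,*
$$
\max_k\big|\lambda_k(A+\hat\Sigma_n)-\mathbb E\lambda_k(A+\hat\Sigma_n^G)\big|\prec d^{-2c_0\chi}\sqrt{d\ell/n}.
$$

Condition (c) cannot be dropped. Consider the stationary chain that stays put with probability $1/2$ and otherwise draws a fresh standard Gaussian vector. It satisfies (a) and (b) with $\ell=\lceil\log^2d\rceil$. Put $S=n^{-1}\sum_tX_tX_t^\top$ and let $d/n\to y$. Then $d^{-1}\mathbb E\operatorname{tr}S^2\to1+3y$, whereas the limit for the twin is $1+5y/3$.

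The proof rotates the chain into an independent copy of its twin. The velocity of the rotation is uncorrelated with its position. We show that this makes the flux of eigenvalues through any spectral window small *relative to the number of eigenvalues in that window*. A transport inequality for the smoothed counting function then controls isolated eigenvalues as well as the bulk.

Several tools are borrowed. The rotation is the Maurey–Pisier interpolation, and local resampling comes from Stein's method. We use leave-out resolvent identities as in Bai and Zhou (2008), and the conjugation argument of Combes and Thomas (1973). Error estimates relative to a spectral statistic are also central to Brailovskaya and van Handel (2024).

## 3. Exact sample complexity for covariance estimation

### 3.1. The unadjusted Langevin algorithm

Let $D$ be the $d\times n$ matrix with columns $n^{-1/2}(X_i-\bar X_n-\mathbb E[X_i-\bar X_n])$. Define
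$$
\mathcal A(Z)=\mathbb E[D^\top ZD],\qquad \mathcal A^*(M)=\mathbb E[DMD^\top],\qquad g(x)=\frac x{1-x},
$$
and, with the infimum taken over Hermitian $Z$,
$$
\mathcal E_n=\inf_{Z>0,\ \mathcal A(Z)<I}\lambda_1\Big(Z^{-1}+\mathcal A^*\big(g(\mathcal A(Z))\big)\Big).\tag{3}
$$
This is a convex program that depends only on the autocovariances of the chain.

**Theorem 3.** *In the setting of Theorem 1, suppose also that $T\le d^{3/2}$. There is $c>0$, universal under Assumption 1 and depending only on $\kappa,\tau$ under Assumption 2, such that for large $d$, with probability at least $1-d^{-K}$,*
$$
\Big|\,\|\hat\Sigma_n-\mathbb E\hat\Sigma_n\|-\mathcal E_n\Big|\le d^{-c}\,\frac1\alpha\sqrt{\frac dT}.
$$

Since only second moments matter, we can identify the hardest target.

**Theorem 4.** *Consider a sequence of problems satisfying Assumptions 2 and 3, with $d\to\infty$ and $d/T\to y\in(0,\infty)$. Outside an event of negligible probability,*
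$$
\alpha\|\hat\Sigma_n-\mathrm{Cov}(\pi)\|\le e(y)+o(1),
$$
*where $e$ is defined in (2). For $\pi=\mathcal N(0,I/\alpha)$, the left side equals $e(y)+o(1)$.*

The function $e$ is continuous and increases strictly from $0$ to $\infty$. Fix $\epsilon>0$ and let $y_\epsilon$ solve $e(y_\epsilon)=\epsilon$. Under Assumptions 2 and 3, the worst-case number of steps for accuracy $\epsilon/\alpha$ therefore has a sharp threshold at
$$
n\sim\frac d{\alpha\eta\,y_\epsilon}.\tag{4}
$$
A fixed factor more suffices for every target in the class. A fixed factor fewer fails for the Gaussian target.

### 3.2. Comparison with embarrassingly parallel ULA

Run $N$ independent chains from $x_0$ for $m+1$ steps. Let $\tilde\Sigma_N$ be the sample covariance matrix of their last iterates.

**Proposition 5.** *Suppose that Assumption 2 holds, that $x_0$ and $m<d^K$ are as in Assumption 3, and that $d/N\to y\in(0,\infty)$. Outside an event of negligible probability,*
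$$
\alpha\|\tilde\Sigma_N-\mathrm{Cov}(\pi)\|\le2\sqrt y+y+o(1),
$$
*with equality for $\pi=\mathcal N(0,I/\alpha)$.*

The worst-case threshold is thus $N\sim d/y'_\epsilon$, where $y'_\epsilon=(\sqrt{1+\epsilon}-1)^2$. For $0\le a<1/2$ we have $(1-a)^{-1}\le(1-2a)^{-1/2}\le(1-a)/(1-2a)$. Inserting these inequalities into (2) gives
$$
2\sqrt y+y\le e(y)\le2\sqrt y+2y .
$$
Hence $y_\epsilon/y_\epsilon'\in[1/2,1]$, and this ratio tends to $1$ as $\epsilon\to0$. It is the number of independent samples that one relaxation time is worth in the worst case.

If $m=o(n)$, the worst-case costs of the parallel and single-chain schemes have ratio $(1+o(1))\,\alpha\eta m\,y_\epsilon/y'_\epsilon$. For a logarithmic burn-in, this gives the exact coefficient of the logarithmic saving suggested by the upper bounds of Nakakita (2026). The comparison is for the given $m$ and $\eta$; we do not claim that our conditions on them are optimal.

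## Appendix A. Proofs

### A.1. Preliminaries

We use two standard facts.

**(F1)** A Poincaré inequality with constant $C_P$ implies $\|\phi-\mathbb E\phi\|_{L^p}\le Cp\sqrt{C_P}\,\|\nabla\phi\|_{L^p}$ for $p\ge2$.

**(F2)** For independent $d\times d$ matrices $0\preceq\Pi_i\preceq RI$ and $s\ge6\|\sum_i\mathbb E\Pi_i\|$, we have $\mathbb P(\|\sum_i\Pi_i\|\ge s)\le d\,2^{-s/R}$ (Tropp, 2012).

Let $h(x)=(1+e^{-x})^{-1}$ and $w=h'$. Note that $|(\log w)'|\le1$. Given $\delta\in(0,1]$, call a real function $\psi$ *admissible* if
$$
\psi(\lambda)=\int\frac{\nu(\mathrm dz)}{z-\lambda}
$$
for a complex measure $\nu$ on $\{|\operatorname{Im}z|\ge\delta\}$ whose total variation is at most a universal constant.

**Lemma 6.** *The function $w_x(\lambda)=w((\lambda-x)/\delta)$ is admissible. Moreover, there are admissible functions $\psi_a$, $a\in\mathbb R$, such that*
$$
w_x(a')-w_x(a)=(a'-a)\{w_x(a)\psi_a(a')+w_x(a')\psi_{a'}(a)\}.
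$$

*Proof.* By rescaling, take $x=0$ and $\delta=1$. On the strip $|\operatorname{Im}z|\le1$, the function $w$ is holomorphic and $|w(z)|\le Ce^{-|\operatorname{Re}z|}$. Cauchy's formula gives the first claim.

Define
$$
\psi_a(z)=\frac1{z-a}\Big\{\frac12e^{-(z-a)^2}\Big(1+\frac{w(z)}{w(a)}\Big)-1\Big\}.
$$
The singularity at $a$ is removable, and the identity follows by substitution. On the strip, $|w(z)|/w(a)\le Ce^{|z-a|}$. Thus $\psi_a(z)+(z-a+2i)^{-1}$ is holomorphic there, vanishes at infinity, and is bounded by $C/(1+|z-a|^2)$ on the boundary. Cauchy's formula, together with a point mass at $a-2i$, represents $\psi_a$. ∎

**Lemma 7** (Combes–Thomas estimate). *Let $\Lambda\ge1$. Suppose that $M_{js}=0$ for $|j-s|\ge\ell$, that $|M_{js}|\le\Lambda/\ell$, and that $Q=(I-M)^{-1}$ satisfies $\|Q\|\le\Lambda$. If $L_0\ge16\Lambda^2\ell$, then*
$$
\max_j\sum_s|Q_{js}|e^{|j-s|/L_0}\le C\Lambda^2\sqrt{L_0/\ell}.
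$$

*Proof.* Fix $j$ and let $E=\operatorname{diag}(e^{2|s-j|/L_0})$. Bounding row and column sums gives $\|E^{-1}ME-M\|\le8\Lambda\ell/L_0\le1/(2\Lambda)$. Hence $\|E^{-1}QE\|\le2\Lambda$.

Row $j$ of $ME$ has norm at most $3\Lambda/\sqrt\ell$. Therefore row $j$ of $(Q-I)E=(ME)(E^{-1}QE)$ has norm at most $6\Lambda^2/\sqrt\ell$. Apply Cauchy–Schwarz with $\sum_se^{-2|s-j|/L_0}\le2L_0$. ∎

### A.2. Proof of Theorem 2

Put
$$
r=\sqrt{d\ell/n},\qquad b=\frac1{nr},\qquad\rho=d^{-\chi},\qquad\delta=\rho^{2c_0},\qquad L=\lceil\ell\delta^{-4}\rceil .
$$
Then $b\ell d=r\prec1$ and $\sqrt d\le\rho d$. In this subsection, $\xi\lesssim\zeta$ means $\xi\prec\delta^{-C}\zeta$ for a universal $C$ independent of $c_0$. We choose $c_0$ in Proposition 12. Note that $L\lesssim\ell$.

By (b), all random variables below have polynomially bounded moments. Events of negligible probability, and negligible changes in total variation, therefore have negligible effects on expectations. In particular, $\mu_t=\mathbb EX_t$ satisfies $|\mu_t|\prec1$, and $\|\mathrm{Cov}(X_s,X_t)\|\prec1$. By (a), the latter is negligible for $|s-t|\ge\ell$.

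We first treat the uncentred matrix $S=n^{-1}\sum_tX_tX_t^\top$ and its twin $S^G$.

**The interpolation.** In the covariance matrix of the twin, delete the blocks with $|s-t|\ge\ell$. Then add a negligible multiple of the identity to make it positive definite. Since $\|P^{1/2}-P'^{1/2}\|\le\|P-P'\|^{1/2}$ for positive semidefinite matrices, the old and new Gaussian sequences can be coupled with negligible difference.

We use the new sequence, take it independent of $X$, and write $C_{st}=\mathrm{Cov}(G_s,G_t)$. By banded Cholesky factorisation, $G_t$ is a function of $\gamma_{t-\ell+1},\dots,\gamma_t$ for independent standard Gaussian vectors $\gamma_j$.

The Markov chain $\mathsf X_t=(X_t,\gamma_{t-\ell+1},\dots,\gamma_t)$ satisfies (a). Applying (a) on both sides of an interval gives the following property.

**(I)** Up to negligible total variation, the restriction of $\mathsf X$ to an interval is independent of its restriction to all times at distance at least $\ell$ from that interval.

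For $\theta\in[0,\pi/2]$, define
$$
W_t=\mu_t+(X_t-\mu_t)\cos\theta+(G_t-\mu_t)\sin\theta,\qquad V_t=\partial_\theta W_t,\qquad H=H_\theta=\frac Ar+b\sum_tW_tW_t^\top .
$$
Thus $rH_0=A+S$ and $rH_{\pi/2}=A+S^G$. We have $\mathbb EV_t=0$, and both $\mathbb E[W_sV_t^\top]$ and $\mathrm{Cov}(W_s,W_t)-C_{st}$ are negligible.

Conditions (b) and (c) hold for linear and bilinear forms in $W$ and $V$. Indeed, the purely Gaussian bilinear terms fluctuate by $\prec\sqrt d$ by (F1). The mixed terms are $\prec\sqrt d$, as one sees by conditioning on $X$. In particular, $|W_t|+|V_t|\prec\sqrt d$.

**Lemma 8.** *Fix $j$. Let $B$ be a complex matrix with $\|B\|\le1$ that is a function of $(\mathsf X_s)_{|s-j|\ge2\ell}$. Let $v$ be a vector that is a function of $(\mathsf X_s)_{|s-j|\ge\ell}$. Both may also depend on randomness independent of $\mathsf X$. Then, for every $s$,*
$$
|W_j^\top v|+|V_j^\top v|\prec|v|,\qquad W_j^\top BW_s-\operatorname{tr}(BC_{sj})\prec\rho d,\qquad V_j^\top BW_s\prec\rho d,
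$$
*and $\mathbb E[V_j^\top BW_s]$ is negligible.*

*Proof.* The first bound follows from (I) and (b). If $|s-j|\le\ell$, then (I) lets us treat $B$ as independent of $(\mathsf X_j,\mathsf X_s)$. The other claims then follow from (c) and the second moments above. If $|s-j|>\ell$, then $C_{sj}=0$. In that case apply the first bound with $v=BW_s$, and use (I) and $\mathbb EV_j=0$ for the expectation. ∎

**Lemma 9.** *Let $L'\ge\ell$. Suppose that $\Pi_t\succeq0$ is a function of $(\mathsf X_s)_{|s-t|\le L'}$ and of its own independent randomness. If $\|\mathbb E\Pi_t\|\prec a$ and $\|\Pi_t\|\prec ad$ for a deterministic $a$, then $\|\sum_t\Pi_t\|\prec a(n+L'd)$.*

*Proof.* Split the indices into residue classes modulo $3L'$. By (a), the matrices within a class are independent up to negligible total variation. Truncate them, apply (F2), and sum over the classes. ∎

In particular, $\|S\|+\|S^G\|\prec1$. The full covariance matrix of $G$ has norm $\prec\ell$. As a function of $\gamma$, the eigenvalue $\lambda_k(A+S^G)$ therefore has gradient $\prec\sqrt{\ell/n}$. By (F1),
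$$
\lambda_k(A+S^G)-\mathbb E\lambda_k(A+S^G)\prec r/\sqrt d.\tag{5}
$$
The same holds for $\hat\Sigma_n^G$.

**Local resampling.** Fix $t$ and let $J=\{s\in\{1,\dots,n\}:|s-t|<L\}$. Let $\mathsf X'$ agree with $\mathsf X$ outside $J$ and be a conditionally independent copy of it on $J$. The pair $(\mathsf X,\mathsf X')$ is exchangeable. By the Markov property, the new values are generated from $\mathsf X_{t-L}$ and $\mathsf X_{t+L}$, where these exist, and independent randomness.

Primes denote quantities built from $\mathsf X'$. When $|j-t|\le L/2$, Lemma 8 allows $B$ and $v$ to depend on all of $\mathsf X'$. Write $R=(z-H)^{-1}$.

**Lemma 10.** *Simultaneously for all $z$ with $|\operatorname{Im}z|\ge\delta$ and all $j,s$,*
$$
|V_t^\top R'W_s|+|V_t^\top R'W_s'|\lesssim\rho d,\tag{6}
$$
$$
W_j^\top RW_s-W_j'^\top R'W_s'\lesssim\rho d,\tag{7}
$$
$$
W_t^\top RW_s'\lesssim\rho d.\tag{8}
$$
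*The same bounds therefore hold simultaneously for all admissible $\psi$, with $\psi(H),\psi(H')$ in place of $R,R'$. Bound (7) remains valid if every $W_i$ and $W'_i$ is multiplied by a deterministic number $a_i\in[0,1]$.*

*Proof.* Outside an event of negligible probability, these quantities have polynomial Lipschitz constants in $z$. They are also at most $1$ once $|z|$ exceeds a fixed power of $d$. By a union bound over a grid, it suffices to fix $z$. Then (6) follows from Lemma 8.

Let $R^{(j)}$ be the resolvent after deleting from $H$ the terms with $|i-j|<2\ell$. Then
$$
R=R^{(j)}+b\sum_{|i-j|<2\ell}R^{(j)}W_iW_i^\top R.\tag{9}
$$
This gives $\|R-R^{(j)}\|_1\lesssim1$. Similarly, $\|R-R'\|_1\lesssim bLd\lesssim1$. Lemma 8 now yields, for all $j,i$,
$$
W_j^\top R^{(j)}W_i-\operatorname{tr}(RC_{ij})\lesssim\rho d.\tag{10}
$$

Define $M_{ji}=b\operatorname{tr}(RC_{ij})$. For a random vector $v$ with $|v|\prec\sqrt d$, put $q_j=W_j^\top Rv$, so that $q_j\lesssim d$. By (9), (10) and $b\ell d\prec1$,
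$$
((I-M)q)_j-W_j^\top R^{(j)}v\lesssim\rho d.\tag{11}
$$

We next invert $I-M$. The matrix $M$ vanishes for $|j-i|\ge\ell$, and its entries are $\prec1/(\delta\ell)$. Let $\mathsf a$ map the $i$th basis vector of $\mathbb C^n$ to $\sqrt b\,(G_i-\mu_i)$, regarded as an element of $\mathbb C^d\otimes L^2$ on a separate probability space. Then $M=\mathsf a^*(R\otimes I)\mathsf a$ and $\|\mathsf a\|^2\prec b\ell d\prec1$. The Woodbury identity gives
$$
Q:=(I-M)^{-1}=I+\mathsf a^*(z-H\otimes I-\mathsf a\mathsf a^*)^{-1}\mathsf a .
$$
Since $H\otimes I+\mathsf a\mathsf a^*$ is self-adjoint, $\|Q\|\prec1/\delta$. Lemma 7 applies with $\Lambda=\delta^{-5/4}$ and $L_0=\ell\delta^{-3}$, and gives
$$
\sum_i|Q_{ji}|e^{|j-i|/L_0}\lesssim1.\tag{12}
$$

For (7), take $v=W_s$, and put $q_j'=W_j'^\top R'W_s'$. By (10) and (11),
$$
((I-M)q)_j-\operatorname{tr}(RC_{sj})\lesssim\rho d .
$$
The same holds with primes. Since $\|R-R'\|_1\lesssim1$, we may replace $M'$ by $M$ and $\operatorname{tr}(R'C_{sj})$ by $\operatorname{tr}(RC_{sj})$ in the primed equation, at a cost $\lesssim1$. Subtracting the equations and using (12) proves (7). The argument is unchanged under multiplication by $a_i$, with $C_{ij}$ replaced by $a_ia_jC_{ij}$.

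For (8), take $v=W_s'$. Lemma 8 gives $W_j^\top R^{(j)}v\lesssim\sqrt d$ for $|j-t|\le L/2$. For other $j$, this term is $\lesssim d$. By (11) and (12),
$$
q_t\lesssim\rho d+de^{-L/(2L_0)}.
$$
The last term is negligible because $L/L_0\ge1/\delta$. ∎

Fix $x\in\mathbb R$. Define the smoothed counting function and the spectral weight
$$
F=\operatorname{tr}h((H-x)/\delta),\qquad\mathsf w=w_x(H).
$$

**Lemma 11.** *We have $F-F'\lesssim\rho r$.*

*Proof.* For $u\in[0,1]$, let $H(u)$ be $H$ with the terms indexed by $J$ multiplied by $u$. Define $H'(u)$ likewise. Since $H(0)=H'(0)$,
$$
F-F'=\frac b\delta\int_0^1\sum_{s\in J}\big\{W_s^\top w_x(H(u))W_s-W_s'^\top w_x(H'(u))W_s'\big\}\,\mathrm du .
$$
Apply (7) with $a_i=\sqrt u$ on $J$ and $a_i=1$ elsewhere. Each summand is then $\lesssim\min(d,\rho d/u)$. A grid argument makes this simultaneous in $u$. Integration gives $F-F'\lesssim bL\rho d\log(e/\rho)\lesssim\rho r$. ∎

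**The flux estimate.** Fix $k$, and put
$$
p=\log^2d,\qquad\Psi(y)=h\big(p(y-k+\tfrac12)\big),\qquad\Xi=\frac{\mathrm d\Psi}{\mathrm dy}(F)>0 .
$$

**Proposition 12.** *If $c_0$ is a sufficiently small universal constant, then uniformly in $\theta,x,k$,*
$$
\Big|\mathbb E\Big[\Xi\cdot2b\sum_tV_t^\top\mathsf wW_t\Big]\Big|\le\delta\,\mathbb E[\Xi\operatorname{tr}\mathsf w]+\text{negligible}.
$$

*Proof.* Fix $t$ and resample as above. With $v^{\otimes2}=vv^\top$, set
$$
\Pi_t=\frac1\ell\sum_{s\in J}\big(W_s^{\otimes2}+W_s'^{\otimes2}\big)+W_t^{\otimes2}+W_t'^{\otimes2}+V_t^{\otimes2}+V_t'^{\otimes2},\qquad\omega_t=\operatorname{tr}[(\mathsf w+\mathsf w')\Pi_t].
$$

(Step 1: expansion) Let $(\lambda_j,u_j)$ and $(\lambda_i',u_i')$ be orthonormal eigensystems of $H$ and $H'$. We have $u_i'^\top(H-H')u_j=(\lambda_j-\lambda_i')u_i'^\top u_j$. Lemma 6 therefore gives $V_t^\top(\mathsf w-\mathsf w')W_t=E_1+E_2$, where
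$$
E_1=\sum_jw_x(\lambda_j)\,\big[V_t^\top\psi_{\lambda_j}(H')(H-H')u_j\big]\,(u_j^\top W_t),
$$
$$
E_2=\sum_iw_x(\lambda_i')\,(V_t^\top u_i')\,\big[u_i'^\top(H-H')\psi_{\lambda_i'}(H)W_t\big].
$$
Here $H-H'=b\sum_{s\in J}(W_s^{\otimes2}-W_s'^{\otimes2})$. By (6),
$$
E_1\lesssim b\rho d\sum_{s\in J}\sum_jw_x(\lambda_j)\big(|u_j^\top W_s|+|u_j^\top W_s'|\big)|u_j^\top W_t|\lesssim\rho r\,\omega_t .
$$

In $E_2$, replace $W_s^\top\psi_{\lambda_i'}(H)W_t$ by $W_s'^\top\psi_{\lambda_i'}(H')W_t'$, and replace $W_s'^\top\psi_{\lambda_i'}(H)W_t$ by zero. By (7) and (8), the resulting error is
$$
\lesssim b\rho d\sum_{s\in J}\sum_iw_x(\lambda'_i)|V_t^\top u_i'|\big(|u_i'^\top W_s|+|u_i'^\top W_s'|\big)\lesssim\rho r\,\omega_t .
$$

Define
$$
B_s=\sum_iw_x(\lambda_i')\big[W_s'^\top\psi_{\lambda_i'}(H')W_t'\big]u_i'^{\otimes2},\qquad U_t=V_t^\top\mathsf w'W_t+b\sum_{s\in J}V_t^\top B_sW_s .
$$
The bracket in $B_s$ is $\lesssim d$. We have thus shown
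$$
V_t^\top\mathsf wW_t-U_t\lesssim\rho r\,\omega_t,\qquad U_t\lesssim\omega_t.\tag{13}
$$

(Step 2: cancellation) The quantities $\Xi'$, $\mathsf w'$ and $B_s$ are functions of $\mathsf X'$ alone. After truncating them at a polynomial level, Lemma 8 shows that $\mathbb E[\Xi'U_t]$ is negligible.

Lemma 11 gives $|\log(\Xi/\Xi')|\le p|F-F'|\lesssim\rho r$. For small $c_0$, this bound is polynomially small. Consequently,
$$
\Xi\prec\min(\Xi,\Xi'),\qquad\Xi-\Xi'\lesssim\rho r\min(\Xi,\Xi').
$$
Combine these bounds with (13). For every $a>0$, up to negligible terms,
$$
\big|\mathbb E[\Xi\,V_t^\top\mathsf wW_t]\big|\le d^a\delta^{-C}\rho r\,\mathbb E[\min(\Xi,\Xi')\,\omega_t]\le2d^a\delta^{-C}\rho r\,\mathbb E[\Xi\operatorname{tr}(\mathsf w\Pi_t)].
$$
The last inequality uses exchangeability and the invariance of $\Pi_t$ under swapping the two chains.

(Step 3: summation) Generate the resamplings for different $t$ with independent auxiliary randomness. We have $\|\mathbb E\Pi_t\|\lesssim1$ and $\|\Pi_t\|\lesssim d$. Lemma 9 with $L'=L$ gives $\|\sum_t\Pi_t\|\lesssim n$.

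Since $brn=1$, the left side of the proposition is at most
$$
d^{3a}\delta^{-C_1}\rho\,\mathbb E[\Xi\operatorname{tr}\mathsf w]+\text{negligible}
$$
for a universal $C_1$. Choose $c_0$ small enough for Step 2 and such that $2c_0(C_1+2)\le1$. Then $\delta^{-C_1}\rho\le\delta^2$, and taking $a$ small finishes the proof. ∎

*Proof of Theorem 2.* (Step 1: transport) Let $\Phi(\theta,x)=\mathbb E\Psi(F)$. We have
$$
\partial_\theta F=\frac{2b}\delta\sum_tV_t^\top\mathsf wW_t,\qquad\partial_xF=-\frac1\delta\operatorname{tr}\mathsf w .
$$
Proposition 12 therefore says that
$$
|\partial_\theta\Phi|\le-\delta\,\partial_x\Phi+\text{negligible}.
$$
Integrate along lines of slope $\pm\delta$, and recall that $\Phi$ decreases in $x$. For $\{\theta,\theta'\}=\{0,\pi/2\}$, in either order,
$$
\Phi(\theta,x+2\delta)\le\Phi(\theta',x)+\text{negligible}.
$$

If $\lambda_k(H)\ge x+p\delta$, then $F\ge k-de^{-p}$, so $1-\Psi(F)$ is negligible. If $\lambda_k(H)\le x-p\delta$, then $F\le k-1+de^{-p}$, so $\Psi(F)$ is negligible. Hence
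$$
\mathbb P\big(\lambda_k(H_\theta)\ge x+(p+2)\delta\big)\le\mathbb P\big(\lambda_k(H_{\theta'})>x-p\delta\big)+\text{negligible}.
$$
Using both orders, (5), and a union bound over $k$, we obtain
$$
\max_k|\lambda_k(A+S)-\mathbb E\lambda_k(A+S^G)|\prec\delta r.\tag{14}
$$

(Step 2: subtracting the sample mean) The chain $(X_t,1)\in\mathbb R^{d+1}$ satisfies (a)–(c), and its twin is $(G_t,1)$. Apply (14) to
$$
\mathsf B_x=\begin{pmatrix}A+S&\bar X_n\\\bar X_n^\top&x+1\end{pmatrix}
$$
for all $x$ in a grid of mesh $\Delta=d^a\delta r$ in $[-2d^K,2d^K]$, with $a>0$ small. Outside an event of negligible probability, corresponding eigenvalues of $\mathsf B_x$ and its twin differ by at most $\Delta$.

For $s\ge0$, a Schur complement shows that
$$
\lambda_{k+1}(\mathsf B_x)>x-s\iff\lambda_k\Big(A+\hat\Sigma_n+\frac s{1+s}\bar X_n^{\otimes2}\Big)>x-s .
$$
Use this with $s=0$ for the chain and $s=\Delta$ for the twin. It follows that $\lambda_k(A+\hat\Sigma_n)>x$ implies
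$$
\lambda_k(A+\hat\Sigma_n^G)>x-\Delta(1+|\bar G_n|^2).
$$
The roles of $X$ and $G$ can be exchanged. Since $|\bar X_n|^2\le\|S\|\prec1$, and likewise for $G$, the theorem follows from (5) for $\hat\Sigma_n^G$. ∎

### A.3. Proof of Theorem 1

Rescale so that $\alpha=1$. Assumption 3 implies $\eta\ge d^{-K}$. It suffices to verify (a)–(c) along any sequence of problems with $d\to\infty$, with $\ell=O(\eta^{-1}\log^3d)$ and a larger $K$ if needed. Indeed, then $d\ell\prec n$ and $\sqrt{d\ell/n}\prec\sqrt{d/T}$. If no uniform $d_0$ existed, a sequence of counterexamples would contradict Theorem 2. We may translate the chain freely.

**Under Assumption 1.** The gradient step is $(1-\eta)$-Lipschitz. As in Nakakita (2026), $X_t$ is therefore a Lipschitz function of the Gaussian noise. Its squared Lipschitz constant is at most $2\eta\sum_{j\ge0}(1-\eta)^{2j}\le2$.

The second moments of $\pi$ and of the invariant law $\pi_\eta$ about the minimiser are at most $d$ and $2d$ (Durmus and Moulines, 2019). Place the origin at the mean of $\pi_\eta$. Synchronous coupling gives $|\mathbb EX_t|\le Cd(1-\eta)^m\le C/d$ for $t>m$. Now (F1) yields (b) and (c) with $\chi=1/2$.

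For (a), couple two chains from $x$ and $x'$ synchronously for $\ell-1$ steps, and then compare the Gaussian transitions. Their total variation distance after $\ell$ steps is at most $(1-\eta)^\ell|x-x'|/\sqrt{2\eta}$. Average over independent $x,x'$ with the law of $X_t$. By the Markov property, (a) holds with $\ell=\lceil\eta^{-1}\log^2d\rceil$.

**Under Assumption 2.** Place the origin at the mean of $\pi$. Constants may now depend on $\kappa$ and $\tau$. The LSI implies $\mathrm{Cov}(\pi)\preceq I$ and $\pi(u^\top x\ge s)\le e^{-s^2/2}$ for unit $u$ and $s\ge0$.

(Step 1: growth and moments) Let $\varpi$ be the density of $\pi$, and put $x^+=x-\nabla f(x)/\kappa$. Smoothness gives
$$
\varpi(x')\ge\varpi(x)e^{-\kappa|x'-x^+|^2/2}.
$$
Integrating shows that $\varpi$ is bounded. Thus $\bar f=f-\inf f$ is well defined, and $|\nabla f|^2\le2\kappa\bar f$.

The ball of radius $\sqrt{2d}$ has mass at least $1/2$ and volume $e^{O(d)}$, so $\sup\varpi\ge e^{-Cd}$. Hence the half-space $\{x':(x'-x^+)^\top x^+\ge0\}$ has mass at least $e^{-\bar f(x)-Cd}$. Its mass is at most $e^{-|x^+|^2/2}$. It follows that
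$$
|x|^2\le C(\bar f(x)+d).
$$
In particular, $f$ has minimisers, all of norm $O(\sqrt d)$, and $\bar f(x)\le C(|x|^2+d)$.

When $\kappa\eta\le1/2$, smoothness and Young's inequality give $\bar f(X_i)\le\bar f(X_{i-1})+2|Z_i|^2$. This proves the moment bound in (b).

(Step 2: the diffusion) Let $P_t$ be the diffusion semigroup, and let $\varphi_t^x$ be the density with respect to $\pi$ of $Y_t$ given $Y_0=x$. We use the following consequences of $\nabla^2f\succeq-\kappa I$ and LSI(1) (Bakry et al., 2014, Chapter 5):

- Wang's Harnack inequality, $(P_1\phi(x))^2\le P_1(\phi^2)(x')\,e^{C|x-x'|^2}$;
- Gross's hypercontractivity, $\|P_t\phi\|_{L^2(\pi)}\le\|\phi\|_{L^{1+e^{-2t}}(\pi)}$.

Multiply the first inequality by $e^{-C|x-x'|^2}$, integrate over $x'\sim\pi$, and use Jensen's inequality. This gives $\log\|\varphi_1^x\|_{L^2(\pi)}\le C(|x|^2+d)$. Hypercontractivity and interpolation between $L^1$ and $L^2$ then yield
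$$
\log\|\varphi_t^x\|_{L^2(\pi)}\le Ce^{-2t}(|x|^2+d),\qquad t\ge1.\tag{15}
$$

Now let $Y$ be stationary and $\|B\|\le1$. By Cauchy–Schwarz,
$$
\mathbb P\big(|x^\top BY_t|>s|x|\ \big|\ Y_0=x\big)\le\sqrt2\,\|\varphi_t^x\|_{L^2(\pi)}\,e^{-s^2/4}.
$$
Since $|Y_0|\prec\sqrt d$, (15) gives $Y_0^\top BY_t\prec de^{-t}+\sqrt d$ for $t\ge1$.

For short lags, Grönwall's inequality shows that $(Y_0,Y_t)$ is a $Ce^{\kappa t}$-Lipschitz function of $Y_0$ and the Brownian path, the latter with the Cameron–Martin norm. By tensorisation, its Poincaré constant is at most $Ce^{2\kappa t}$. By (F1), $Y_0^\top BY_t$ fluctuates by $\prec e^{\kappa t}\sqrt d$.

Switching between the two estimates at $t=(\log d)/(2\kappa+2)$ gives
$$
Y_0^\top BY_t-\mathbb E[Y_0^\top BY_t]\prec d^{1-1/(2\kappa+2)}\qquad\text{uniformly in }t\ge0.\tag{16}
$$

(Step 3: transfer to ULA) We use a localised form of the Girsanov comparison of Dalalyan (2017). Let $\mathcal K=\{|x|\le d\}$ and $T_0=\log^4d$, and start the diffusion at $x\in\mathcal K$.

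The process $e^{\bar f(Y_t)-\kappa dt}$ is a supermartingale. Hence $\sup_{t\le T_0}|\nabla f(Y_t)|^2\prec d^2$, and
$$
\mathcal I_{T_0}\prec\eta^2d^2+\eta d\prec d^{-\tau},\qquad\text{where }\ \mathcal I_t=\frac12\int_0^t|\nabla f(Y_s)-\nabla f(Y_{\eta\lfloor s/\eta\rfloor})|^2\,\mathrm ds .
$$

Let $\sigma$ be the first time that $\mathcal I_t=d^{-\tau/2}$, capped at $T_0$. Let $\mathbb Q_x$ and $\mathbb P_x$ be the path laws of the diffusion and of continuously interpolated ULA. On $\mathcal F_\sigma$, Girsanov's density $\mathrm d\mathbb P_x/\mathrm d\mathbb Q_x$ has second moment at most $\exp(d^{-\tau/2})$. For $E\in\mathcal F_{T_0}$, the event $E\cup\{\sigma<T_0\}$ belongs to $\mathcal F_\sigma$. Since $\mathbb Q_x(\sigma<T_0)$ is negligible,
$$
\mathbb P_x(E)\le2\,\mathbb Q_x(E)^{1/2}+\text{negligible},\qquad|\mathbb P_x(E)-\mathbb Q_x(E)|\le Cd^{-\tau/4}.
$$

Put $k_0=\lceil2\eta^{-1}\log d\rceil$. By (15), $\|\varphi^x_{\eta k_0}\|^2_{L^2(\pi)}\le1+Cd^{-2}$. Thus, uniformly in $x\in\mathcal K$, the segment $(X_i)_{k_0\le i\le T_0/\eta}$ has the following property.

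**(S)** Its law is within $O(d^{-\tau/4})$ in total variation of that of the stationary diffusion observed at spacing $\eta$. Events of negligible probability for that diffusion also have negligible probability for the segment.

Now $\pi(\mathcal K^c)$ is negligible. By the Markov property and a union bound, $X_i\in\mathcal K$ for all $k_0\le i\le d^K$, outside an event of negligible probability.

Let $\ell=k_0\lceil\log^2d\rceil$. Every segment $(X_i,\dots,X_{i+\ell})$ with $m<i\le m+n$ has property (S). To see this, restart the chain at time $0$ if $i\le2k_0$, and at time $i-k_0$ otherwise. Conditions (b) and (c) now follow from (S), (16) and Step 1.

(Step 4: mixing) By (S), two copies of ULA in $\mathcal K$ can be coupled to agree after $k_0$ steps with probability at least $1/2$. They return to $\mathcal K$ at that time except with negligible probability. After $\lceil\log^2d\rceil$ attempts, the probability of not having met is negligible. This proves (a). ∎

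We record a consequence. In both cases, the retained iterates of the translated chain satisfy $|\mathbb EX_i|\le d^{-c}$ for some $c>0$. Under Assumption 2, (S) and (b) also give
$$
\big\|\mathrm{Cov}(X_i,X_j)-\mathrm{Cov}(Y_{\eta i},Y_{\eta j})\big\|\le d^{-c}\qquad(|i-j|\le\ell),\tag{17}
$$
where $Y$ is stationary. Both covariances are negligible for $|i-j|>\ell$.

### A.4. Proof of Theorem 3

We use two results on a centred Gaussian matrix $\Gamma=\sum_ia_i\gamma_i$, where the $\gamma_i$ are independent standard Gaussian scalars. Its free model is $\Gamma_{\rm free}=\sum_ia_i\otimes s_i$, with free semicircular $s_i$. Let $v^2$ be the norm of the covariance matrix of the entries of $\Gamma$, and let $\sigma^2=\|\mathbb E\Gamma\Gamma^\top\|\vee\|\mathbb E\Gamma^\top\Gamma\|$. Recall that $\|\Gamma_{\rm free}\|\le2\sigma$.

*Bandeira et al. (2024, Theorem 2.5).* Suppose that $\Gamma$ is $q\times q$, $B$ is symmetric, and $t>\sqrt{v\sigma}(\log q)^{3/4}$. With probability at least $1-e^{-t^2/v^2}$, the spectra of $\Gamma\Gamma^\top+B$ and $\Gamma_{\rm free}\Gamma_{\rm free}^*+B$ are within Hausdorff distance $C(\sigma+\|B\|^{1/2})t+Ct^2$.

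*Parmaksiz and van Handel (2025, Theorem 1.2).* Let $\Gamma$ be rectangular, define $\mathcal A$ and $\mathcal A^*$ from it as in Section 3.1, and put
$$
\mathcal H(Z)=B+Z^{-1}+\mathcal A^*\big((I-\mathcal A(Z))^{-1}\big).
$$
The upper spectral edge of $\Gamma_{\rm free}\Gamma^*_{\rm free}+B$ is $\inf\{\lambda_{\max}(\mathcal H(Z)):Z>0,\ \mathcal A(Z)<I\}$. Its lower edge is $\sup_{Z<0}\lambda_{\min}(\mathcal H(Z))$.

Take $\alpha=1$. Let $\Gamma$ be the Gaussian twin of $D$, and let $B=-\mathcal A^*(I)$. The upper edge is then $\mathcal E_n$. The negative of the lower edge is
$$
\inf_{Z>0}\lambda_1\Big(Z^{-1}+\mathcal A^*\big(\mathcal A(Z)(I+\mathcal A(Z))^{-1}\big)\Big).
$$
This is at most $\mathcal E_n$, because $x/(1+x)\le g(x)$ on $[0,1)$. The free operator therefore has norm $\mathcal E_n$.

By Appendix A.3, $v^2\prec1/T$ and $\sigma\prec1$. Pad $\Gamma$ and $B$ with zeros to make them square, which changes no norm. Since $T\le d^{3/2}$,
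$$
\|\Gamma\Gamma^\top+B\|-\mathcal E_n\prec T^{-1/4}\le d^{-1/8}\sqrt{d/T}.
$$

Let $\mathsf m$ have columns $n^{-1/2}\mathbb E[X_i-\bar X_n]$. Then $\|\mathsf m\|\le d^{-c}$, and
$$
\hat\Sigma_n^G-\mathbb E\hat\Sigma_n=\Gamma\Gamma^\top+B+\Gamma\mathsf m^\top+\mathsf m\Gamma^\top .
$$
For unit vectors $u,u'$, the Gaussian variable $u^\top\Gamma\mathsf m^\top u'$ has variance at most $v^2\|\mathsf m\|^2$. A net argument gives $\|\Gamma\mathsf m^\top\|\prec d^{-c}\sqrt{d/T}$. Theorem 1 with $A=-\mathbb E\hat\Sigma_n$ and $k\in\{1,d\}$, together with (5), completes the proof. ∎

### A.5. Proofs of Theorem 4 and Proposition 5

*Proof of Theorem 4.* Take $\alpha=1$. By (17), $\|\mathbb E\hat\Sigma_n-\mathrm{Cov}(\pi)\|\prec d^{-c}+\ell/n$. In view of Theorem 3, it remains to evaluate $\mathcal E_n$.

(Step 1: domination of the autocovariance) Fix a unit vector $u$. Let $\nu$ be the spectral measure of $x\mapsto u^\top x$ for the negative generator of the diffusion. The Poincaré inequality shows that $\nu$ is supported on $[1,\infty)$. The Dirichlet form gives $\int\lambda\,\nu(\mathrm d\lambda)=|u|^2=1$. The autocovariance of $u^\top Y_t$ therefore has Fourier transform
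$$
\int\frac{2\lambda}{\lambda^2+\omega^2}\,\nu(\mathrm d\lambda)\le\frac2{1+\omega^2}.
$$
As a positive semidefinite kernel, it is thus dominated by $e^{-|s-t|}$.

Let $P=I-n^{-1}\mathbf 1\mathbf 1^\top$, $O_0=n^{-1}(e^{-\eta|i-j|})_{i,j}$ and $O=PO_0P$. By (17),
$$
\mathcal A(uu^\top)\preceq O+\Delta_u,\qquad\mathcal A(I)\preceq d(O+\Delta).\tag{18}
$$
Here $\Delta$ is the average of $\Delta_u$ over an orthonormal basis. Both error matrices have operator norm $\prec d^{-c}/T$ and Frobenius norm $\prec d^{-c}/\sqrt T$. Moreover, $\|O\|\le\|O_0\|\le(2+o(1))/T$, and $\|O\|_F\le C/\sqrt T$.

(Step 2: upper bound) Fix $0<z<1/(2y)$. By (18), $Z=zI$ is feasible in (3) for large $d$. The function $g$ is operator monotone on $[0,1)$. It is also Lipschitz in Frobenius norm on matrices whose spectrum stays away from $1$. Uniformly in $u$,
$$
u^\top\mathcal A^*\big(g(z\mathcal A(I))\big)u\le\operatorname{tr}\big[(O+\Delta_u)\,g(zd(O+\Delta))\big]=\operatorname{tr}[O\,g(zdO)]+o(1).
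$$
By interlacing, replacing $O$ by $O_0$ changes the last trace by $o(1)$.

Since $\eta\to0$ and $T\to\infty$, Riemann sums give, for each fixed $j$,
$$
T^j\operatorname{tr}O_0^{\,j+1}\longrightarrow\int_{\mathbb R}\Big(\frac2{1+\omega^2}\Big)^{j+1}\frac{\mathrm d\omega}{2\pi}.
$$
Expand $g$ as a geometric series. Its terms are dominated because $\operatorname{tr}O_0=1$ and $\limsup\|zdO_0\|<1$. We obtain
$$
\operatorname{tr}[O\,g(zdO)]\longrightarrow\int_{\mathbb R}\frac2{1+\omega^2-2yz}\,\frac{\mathrm d\omega}{2\pi}-1=\frac1{\sqrt{1-2yz}}-1.\tag{19}
$$
Optimising over $z$ gives $\limsup\mathcal E_n\le e(y)$.

(Step 3: the Gaussian target) All autocovariances are now multiples of the identity, and $\mathcal A(Z)=\operatorname{tr}(Z)(O+\Delta)$. Replacing $Z$ by $(\operatorname{tr}Z/d)I$ leaves $\mathcal A(Z)$ unchanged and does not increase $\lambda_1(Z^{-1})$. Hence
$$
\mathcal E_n=\inf_{z>0}\{z^{-1}+\Theta_n(z)\},\qquad\Theta_n(z)=\operatorname{tr}\big[(O+\Delta)\,g(zd(O+\Delta))\big],
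$$
where $\Theta_n(z)=\infty$ for infeasible $z$.

The functions $\Theta_n$ are nonnegative and increasing. On $(0,1/(2y))$ they converge to the continuous function in (19), and so converge locally uniformly. That function diverges at $1/(2y)$. Therefore $\mathcal E_n\to e(y)$. ∎

*Proof of Proposition 5.* Take $\alpha=1$. By Appendix A.3, the independent last iterates satisfy (a)–(c) with $\ell=1$. Their covariance is $\mathrm{Cov}(\pi)+o(1)$ in operator norm. Theorem 2 and the proof of Theorem 3 apply, with $N$ in place of both $n$ and $T$.

Now $\mathcal A(uu^\top)\preceq(1+o(1))P/N$, where $P$ is the $N\times N$ centring projection. Equality holds for the Gaussian target. Repeating Steps 2 and 3 above gives the value
$$
\min_{0<z<1/y}\Big\{\frac1z+\frac{yz}{1-yz}\Big\}=2\sqrt y+y .\qquad∎
$$
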